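# The Exact Error Floor of Two-Layer Networks without Over-Parametrization

Claude

*Autonomous unpublished manuscript*

## Abstract

The α-β-condition describes loss landscapes that may contain saddle points and local minima. It guarantees convergence up to a floor of order $\frac{\beta}{\alpha-\beta}\sigma^2_{\rm int}$, where $\sigma^2_{\rm int}$ is the interpolation error. For neural networks, the known constants depend on the data and can make this guarantee vacuous. We determine the floor exactly for Gaussian inputs and arbitrary labels, when the benchmark is the best two-layer ReLU network of any width with nonnegative output weights. A second-order form of the condition holds everywhere with $\alpha=1$ and $\beta=1/4$, in every dimension and at every width. SGD with neuron restarts reaches the resulting floor $\sigma^2_{\rm int}/3$ from $\tilde O(d)$ samples, with a width independent of the dimension $d$. In the statistical query model, no efficient algorithm improves on $1/3$ with an effective sample size below $d^{3/2-o(1)}$. More generally, we give the optimal floor between $d^{j/2}$ and $d^{(j+1)/2}$ samples for every $j$, in terms of the Catalan numbers.

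## 1 Introduction

Gradient methods train neural networks well, although the loss has saddle points and spurious local minima [2, 3]. Structural conditions such as the Polyak–Łojasiewicz (PL) and Aiming inequalities explain this success when the width grows with the data set [4, 5]. They exclude every suboptimal critical point, so they do not describe narrower networks.

Islamov, Ajroldi, Orvieto and Lucchi [1] proposed a weaker requirement on the individual losses $f_i$, the α-β-condition:
$$\langle\nabla f_i(\theta),\theta-\theta^*\rangle\ \ge\ \alpha\big(f_i(\theta)-f_i(\theta^*)\big)-\beta\big(f_i(\theta)-f_i^*\big).\tag{1}$$
Here $\theta^*$ is a nearest minimizer of the average loss and $f_i^*=\min f_i$. Averaging (1) shows that every critical point is within $\frac{\beta}{\alpha-\beta}\sigma^2_{\rm int}$ of the optimum, where $\sigma^2_{\rm int}$ is the mean of $f_i(\theta^*)-f_i^*$. The strength of the condition therefore lies in the ratio $\beta/\alpha$.

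Three questions are left open in [1]. What is this ratio for a neural network? How does it depend on the width? Is the floor unavoidable?

We answer them for two-layer networks on Gaussian inputs, measured against networks with nonnegative output weights. Our contributions are the following.

1. We formulate the α-β-condition of order $j$ and prove that it holds for all parameters, widths, dimensions and label distributions, with
$$\alpha=1,\qquad \beta_j=\frac1{j\,4^{j-1}}\binom{2j-2}{j-1}=1,\ \tfrac14,\ \tfrac18,\ \tfrac5{64},\ \dots$$
These constants are optimal (Theorem 1).
2. We show that SGD with neuron restarts reaches the floor $\sigma_{\rm int}^2/3$ from nearly linearly many samples, at a width independent of $d$ (Theorem 2). In particular, its loss is at most $4/3$ times the benchmark, plus $\varepsilon$.
3. We attain the floor of order $j$ with $\tilde O(d^{j/2})$ samples (Theorem 3). We prove that statistical query (SQ) algorithms need an effective sample size of $d^{(j+1)/2-o(1)}$ to improve on it (Theorem 4).

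**Table 1.** The optimal floor as a function of the sample size $d^\nu$.

| $\nu$ | $(0,1)$ | $(1,\frac32)$ | $(\frac32,2)$ | $(2,\frac52)$ | $(\frac j2,\frac{j+1}2)$ |
|---|---|---|---|---|---|
| floor $/\ \sigma^2_{\rm int}$ | $\infty$ | $\frac13$ | $\frac17$ | $\frac5{59}$ | $\frac{\beta_j}{1-\beta_j}$ |

## 2 Related work

### 2.1 Guarantees for networks on Gaussian inputs

For one ReLU and arbitrary labels, constant-factor learners and an approximation scheme are known [6, 7]. For nonnegative sums of ReLUs with clean labels, the algorithms of [8, 9] were recently improved to fully polynomial time [10, 11]. With arbitrary labels, Zheng [11] obtains the factor $O(k^3\log^5(2k/\varepsilon))$ against width $k$. An approximation scheme for each fixed architecture is given in [12].

The closest work in technique is that of Diakonikolas, Iakovidis, Kane and Ren [13], which builds on [14]. They enlarge a subspace using low-degree moments conditioned on it, and prove SQ hardness when those moments vanish. We use the same principle. The observation that nonnegative weights prevent cancellation in second moments comes from [8]. Our main new ingredient is a sharp inequality, valid for every conditioning subspace, that says how much of a network these moments see (Lemma 1).

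The remaining tools are standard: the arc-cosine kernel [15], growing a network from a pool of candidate neurons [16], the coupling argument for escaping saddles [17], the noisy power method [18], tensor unfolding with $d^{j/2}$ samples [19], and hidden-direction lower bounds [20].

### 2.2 Limitations of existing results

**Constants that depend on the problem.** For two-layer networks, [1] verifies (1) with $\alpha-\beta=1$ and an $\alpha$ that depends on the data and on the size of the parameter region. The factor in [11] grows with the width, and [12] treats the width as a constant.

**First-order information.** When $\sigma^2_{\rm int}=0$, condition (1) with $\alpha>\beta$ excludes all suboptimal critical points. Such points exist [2], and they can persist as the width grows [3]. A condition with absolute constants must therefore use more than the gradient at the current point.

**No exact threshold.** To our knowledge, none of these works identifies the best approximation factor available at a given polynomial sample size.

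## 3 The α-β-condition of higher order

**Setting.** Let $x\sim N(0,I_d)$, and let $y$ be any label with $\mathbb Ey^2<\infty$. We write $|\cdot|$ for the Euclidean norm. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Gaussian $L^2$. Put
$$\mathcal L(h)=\mathbb E(y-h(x))^2,\qquad \mathcal L_0=\mathbb E\operatorname{Var}(y\mid x),\qquad \mathcal E(h)=\mathcal L(h)-\mathcal L_0 .$$
The input $x$ plays the role of the sample index, so $\mathcal L_0$ is the mean of the individual minima $f_i^*$.

For $|w|\le1$, define the neuron
$$\varphi_w(x)=\mathbb E_{\xi\sim N(0,1)}\big(w\cdot x+\sqrt{1-|w|^2}\,\xi\big)_+ .$$
For $|w|=1$ this is a ReLU. For $|w|<1$ it is a rescaled neuron with the smooth activation $z\mapsto\mathbb E(z+\xi)_+$.

We train networks $h_\theta=\sum_{i\le m}a_i\varphi_{w_i}$ with output weights of either sign. The benchmark class has unlimited width:
$$\mathcal C_B=\Big\{\sum_kb_k\varphi_{v_k}:\ b_k\ge0,\ \sum_kb_k\le B\Big\},\qquad B\ge1 .$$
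We set $\mathcal L^*=\inf_{\mathcal C_B}\mathcal L$ and $\sigma^2_{\rm int}=\mathcal L^*-\mathcal L_0$.

**The condition.** Let $V_\theta$ be the span of the hidden weights $w_i$. A neuron with output weight zero can be placed anywhere without changing the loss. The derivative of the loss in its output weight is $-2\Phi(w)$, where
$$\Phi(w)=\mathbb E\big[(y-h_\theta(x))\varphi_w(x)\big].$$
Searching all of $\mathbb R^d$ for a useful position is expensive, but $V_\theta$ has dimension at most $m$. We therefore use only derivatives of $\Phi$ at points of $V_\theta$.

For $f=\sum_kb_k\varphi_{v_k}$, let $u_k$ be the projection of $v_k$ onto $V_\theta$, and set
$$\mathcal A_j(\theta,f)=\nabla_a\mathcal L(h_\theta)\cdot a+2\sum_kb_k\sum_{l=0}^j\frac1{l!}\nabla^l\Phi(u_k)\big[(v_k-u_k)^{\otimes l}\big].$$
If $v_k=u_k$, the terms with $l\ge1$ are zero. This quantity replaces the left side of (1). It is the rate at which the loss falls when $h_\theta$ moves toward $f$, as predicted by $j$ derivatives.

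**Definition 1.** The *α-β-condition of order $j$* holds if, for all $\theta$, all $B$ and all $f\in\mathcal C_B$,
$$\mathcal A_j(\theta,f)\ \ge\ \alpha\big(\mathcal L(h_\theta)-\mathcal L(f)\big)-\beta\big(\mathcal L(h_\theta)-\mathcal L_0\big).\tag{2}$$

### 3.1 Verification with sharp constants

**Theorem 1.** *For every $j\ge1$, every dimension, every width and every label distribution, (2) holds with $\alpha=1$ and $\beta=\beta_j$. Any positive pair with this property has $\beta/\alpha\ge\beta_j$.*

First order is exactly the vacuous case $\beta=\alpha$. From second order on, (2) constrains the landscape.

**Corollary 1.** *Let $j\ge2$. Suppose that $\nabla_a\mathcal L(h_\theta)\cdot a\le\delta$, and that $\Phi,\nabla\Phi,\dots,\nabla^j\Phi$ have operator norm at most $\delta$ on the open unit ball of $V_\theta$. Then*
$$\mathcal L(h_\theta)-\mathcal L^*\le\frac{\beta_j}{1-\beta_j}\sigma^2_{\rm int}+9B\delta .$$

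This follows by inserting $\mathcal A_j\le(1+2eB)\delta$ into (2) and using $\beta_j\le1/4$.

The theorem rests on the following inequality. For a subspace $V$, let $P_l$ be the orthogonal projection onto functions of Hermite degree exactly $l$ in $x_{V^\perp}$, with arbitrary dependence on $x_V$.

**Lemma 1.** *For every subspace $V$, every $f\in\mathcal C_B$ and every $j\ge1$,*
$$\|P_{>j}f\|^2\le\beta_j\|P_{\ge2}f\|^2 .$$

Thus, whichever features have been learned, at least three quarters of the variance of $f$ that they leave unexplained has degree one or two in the remaining directions. Two neurons suffice to show that the constant is sharp.

**Example 1.** Let $d=2$, $V=\mathbb Re_1$, $u=\sqrt{1-\eta^2}\,e_1$ and
$$f=\varphi_{u+\eta e_2}+R\,\varphi_{u-\eta e_2/R}.$$
Then $\tilde\beta:=\|P_{>j}f\|^2/\|f-P_0f\|^2$ tends to $\beta_j$ as $R\to\infty$ and $\eta\to0$. Put $h_\theta=P_0f=(1+R)\varphi_u$ and $\psi=P_{>j}f/\tilde\beta$, and take the labels $y=h_\theta(x)+\psi(x)$. Then
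$$\mathcal A_j(\theta,\cdot)=0,\qquad \mathcal L(h_\theta)=\|\psi\|^2,\qquad\mathcal L(f)=(1-\tilde\beta)\|\psi\|^2 .$$

**Remark 1.** The proof of (2) uses only that $h_\theta$ is linear in $a$ and depends on $x$ through $x_{V_\theta}$. It therefore applies to trained networks of any depth, with $V_\theta$ the row span of the first layer.

**Remark 2.** The sign restriction on the benchmark is necessary, as in [8]. For $V=\{0\}$, identity (3) below shows that the nonzero function $\sum_{i=0}^{j+1}(-1)^i\binom{j+1}i\varphi_{ie_1/(j+1)}$ has no component of degree at most $j$. With this function as both label and benchmark, (2) fails at $\theta=0$ whenever $\beta<\alpha$.

The proofs are in Appendix A.

## 4 Convergence of algorithms

In this section $|y|\le1$ and $\varepsilon\in(0,1)$. Both algorithms add one neuron at a time, and they differ only in a local search. Their hyperparameters are specified in Appendix B.

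**Algorithm 1 (training with neuron restarts).** Start from $h=0$ and repeat $m$ times:

1. Draw $N$ *anchors* uniformly from the ball of radius $1-\zeta$ in the span of the current hidden weights.
2. Run a local search from each anchor. All searches share the same fresh mini-batches.
3. Form the candidates $h$, $(1-\delta)h$ and $h\pm\delta\varphi_w$, where $w$ ranges over the anchors and the returned points. Keep the candidate with the least loss on a fresh batch.

**Convergence of SGD.** Write $\hat\Phi_t$ for the estimate of $\Phi$ on the $t$-th mini-batch. For each sign, the search starts from a small Gaussian perturbation of the anchor $u$ and iterates
$$w_{t+1}=w_t+\gamma\big(\pm\nabla\hat\Phi_t(w_t)-\lambda(w_t-u)\big).$$
It stops when $|w_t-u|\ge\rho$ or $t=T$, and returns the last iterate if that lies in the unit ball. This is SGD for a neuron with an infinitesimal output weight, with weight decay toward the anchor.

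**Theorem 2.** *With probability at least $0.9$, Algorithm 1 with the SGD search returns a network of width $\operatorname{poly}(B/\varepsilon)$ such that*
$$\mathcal L(h)-\mathcal L^*\le\tfrac13\sigma^2_{\rm int}+\varepsilon .$$
*It uses $d\cdot\operatorname{poly}(B/\varepsilon,\log d)$ samples and time $d^2\operatorname{polylog}(d)\,e^{\operatorname{poly}(B/\varepsilon)}$.*

Since $\sigma^2_{\rm int}\le\mathcal L^*$, this gives $\mathcal L(h)\le\frac43\mathcal L^*+\varepsilon$. The width controls only the additive term, which decays as an inverse power of $m$. Neither the width nor the number of restarts depends on the dimension or on the width of the benchmark.

**Convergence with higher derivatives.** The search of order $j$ applies the power method to the unfolded tensors $\nabla^l\hat\Phi_t(u)$, $l\le j$. It returns points near $u$ along the leading directions (Appendix B.3).

**Theorem 3.** *Fix $j\ge2$. With probability at least $0.9$, Algorithm 1 with the search of order $j$ returns a network of width $\operatorname{poly}(B/\varepsilon)$ such that*
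$$\mathcal L(h)-\mathcal L^*\le\frac{\beta_j}{1-\beta_j}\sigma^2_{\rm int}+\varepsilon .$$
*It uses $d^{j/2}\operatorname{poly}(B/\varepsilon,\log d)$ samples and time $d^{O(j)}e^{\operatorname{poly}(B/\varepsilon)}$.*

## 5 Optimality of the floor

An SQ algorithm with tolerance $\tau$ adaptively chooses functions $q(x,y)\in[-1,1]$ and receives $\mathbb Eq$ up to an error $\tau$. Its effective sample size is $\tau^{-2}$. It may output any function $h\in L^2$.

**Theorem 4.** *Fix $j\ge1$, $c\in(0,\frac12)$ and $0\le\kappa<\beta_j/(1-\beta_j)$, where the bound is $\infty$ for $j=1$. There are $\varepsilon,c'>0$ such that the following holds for large $d$ and $B=1$.*

*For every randomized SQ algorithm making at most $e^{d^{c'}}$ queries of tolerance $d^{-(j+1)/4+c}$, there is a distribution with $y\in\{\pm1\}$ on which, with probability $1-o(1)$,*
$$\mathcal L(h)-\mathcal L^*>\kappa\,\sigma^2_{\rm int}+\varepsilon .$$
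*This remains true if the benchmark may use only ReLU neurons.*

Theorems 2–4 give Table 1. In particular, at nearly linear sample size, no change of architecture or optimizer within the SQ model lowers the factor $1/3$ reached by SGD with restarts. Appendix C contains the proof and a corresponding bound for low-degree tests.

## 6 Conclusion and limitations

For the networks studied here, the α-β-condition holds with absolute constants once it includes second derivatives on the span of the hidden weights. The floor that it predicts is attained by a stochastic gradient method and is optimal among SQ algorithms.

The results have several limitations.

- Inputs are Gaussian, and the benchmark has nonnegative output weights and no biases.
- Condition (2) is averaged over the data, whereas (1) concerns individual samples.
- Algorithm 1 trains neurons in stages. We do not analyze simultaneous SGD on all weights.
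- The number of restarts is exponential in $\operatorname{poly}(B/\varepsilon)$, so [10–12] have a better dependence on $\varepsilon$ in their settings. We do not know whether Table 1 can be attained in fully polynomial time.
- The lower bound uses noisy labels and a restricted model of computation. It proves optimality of the coefficient of $\sigma^2_{\rm int}$, and makes no such claim for the weaker bound $\frac43\mathcal L^*$.

## References

[1] R. Islamov, N. Ajroldi, A. Orvieto, A. Lucchi. Loss landscape characterization of neural networks without over-parametrization. arXiv:2410.12455.

[2] I. Safran, O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML 2018.

[3] J. P. Zimmermann, A. Balakin, M. Grillo, G. Loho. Removing spurious minima for planar features by skip connections. arXiv:2610.01728.

[4] C. Liu, L. Zhu, M. Belkin. Loss landscapes and optimization in over-parameterized non-linear systems and neural networks. Appl. Comput. Harmon. Anal., 2022.

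[5] C. Liu, D. Drusvyatskiy, M. Belkin, D. Davis, Y.-A. Ma. Aiming towards the minimizers. NeurIPS 2023.

[6] I. Diakonikolas, S. Goel, S. Karmalkar, A. Klivans, M. Soltanolkotabi. Approximation schemes for ReLU regression. COLT 2020.

[7] P. Wang, N. Zarifis, I. Diakonikolas, J. Diakonikolas. Robustly learning a single neuron via sharpness. arXiv:2306.07892.

[8] I. Diakonikolas, D. Kane, V. Kontonis, N. Zarifis. Algorithms and SQ lower bounds for PAC learning one-hidden-layer ReLU networks. COLT 2020.

[9] I. Diakonikolas, D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669.

[10] I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.

[11] Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

[12] A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. arXiv:2612.46328.

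[13] I. Diakonikolas, G. Iakovidis, D. Kane, L. Ren. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

[14] S. Chen, A. Klivans, R. Meka. Learning deep ReLU networks is fixed-parameter tractable. FOCS 2021.

[15] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS 2009.

[16] S. Fahlman, C. Lebiere. The cascade-correlation learning architecture. NeurIPS 1989.

[17] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML 2017.

[18] M. Hardt, E. Price. The noisy power method. NeurIPS 2014.

[19] A. Damian, J. Lee, J. Bruna. The generative leap. 2025.

[20] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS 2017.

## A Proofs for Section 3

For $|\rho|\le1$, Mehler's formula says that $\sum_l\rho^lP_l$ replaces $x_{V^\perp}$ by $\rho x_{V^\perp}+\sqrt{1-\rho^2}\,x'$ and averages over an independent Gaussian $x'$. For $u\in V$ and $z\perp V$ with $|u+z|\le1$, this gives
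$$\varphi_{u+\rho z}=\sum_l\rho^lP_l\varphi_{u+z}.\tag{3}$$
So Taylor expansion in the weights is Hermite expansion in the input.

We also have $\langle\varphi_v,\varphi_{v'}\rangle=K(v\cdot v')$, where $K(t)=\mathbb E[G_+G'_+]$ for standard normals with correlation $t$. By [15], $K''(t)=1/(2\pi\sqrt{1-t^2})$.

### A.1 Proof of Lemma 1

**Reduction to a pair of neurons.** Take $v=u+z$ and $v'=u'+z'$, and put $k_l=\langle P_l\varphi_v,P_l\varphi_{v'}\rangle$. Since the output weights are nonnegative, it suffices to prove
$$\sum_{l>j}k_l\le\beta_j\sum_{l\ge2}k_l .\tag{4}$$
Let $t=u\cdot u'$ and $s=z\cdot z'$. Cauchy–Schwarz gives $|t|+|s|\le1$, and (3) gives $\sum_lk_l\rho^l=K(t+\rho s)$. If $s=0$, both sides of (4) vanish. Otherwise
$$K''(t+\rho s)=K''(t)\,(1-p\rho)^{-1/2}(1+q\rho)^{-1/2},$$
where $p,q\in(0,1]$ are the two numbers $|s|/(1\pm t)$ in some order.

Let $Z$ have the arcsine density $1/(\pi\sqrt{z(1-z)})$ on $(0,1)$, and put $X=pZ-q(1-Z)$. The identity $\mathbb E(aZ+b(1-Z))^{-1}=(ab)^{-1/2}$ for $a,b>0$ yields
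$$(1-p\rho)^{-1/2}(1+q\rho)^{-1/2}=\mathbb E(1-\rho X)^{-1}.$$
Comparing coefficients, we get $k_{n+2}=s^2K''(t)\,\omega_n\mathbb EX^n$, where $\omega_n=\frac1{(n+1)(n+2)}$. Define
$$\chi_J(x)=\sum_{n\ge J}\omega_nx^n=\int_0^1(1-\rho)\frac{(\rho x)^J}{1-\rho x}\,d\rho,\qquad S_J(p,q)=\mathbb E\chi_J(X).$$
With $J=j-1$, inequality (4) follows from
$$S_J\le\beta_jS_0\quad\text{on }[0,1]^2.\tag{5}$$

**The extremal corner.** The moments of $Z$ are $c_n=4^{-n}\binom{2n}n$. They satisfy $c_n\omega_n=\frac23\big(\frac{c_n}{n+1}-\frac{c_{n+1}}{n+2}\big)$, and $\beta_j=c_J/(J+1)$. Hence
$$S_J(1,0)=\tfrac23\beta_j,\qquad S_0(1,0)=\tfrac23,\tag{6}$$
so (5) is an equality at $(1,0)$.

**The cases $J\le1$.** For $J=0$ there is nothing to prove. Next,
$$S_0=\int_0^1(1-\rho)(1-p\rho)^{-1/2}(1+q\rho)^{-1/2}d\rho\le\tfrac23 .\tag{7}$$
Therefore $S_1=S_0-\frac12\le\frac14S_0$, which is (5) for $J=1$.

**A convex majorant.** Let $J\ge2$. The positive part of $x^J/(1-x)$ is convex on $[-1,1)$. Indeed, on $[0,1)$ it has nonnegative Taylor coefficients. At $x=-y\le0$ it equals either zero or $y^{J-2}\cdot\frac{y^2}{1+y}$, a product of nonnegative nondecreasing convex functions. Its derivative at zero vanishes.

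It follows that $\bar S_J=\mathbb E\max(\chi_J(X),0)$ is a convex function of $(p,q)$ with $\bar S_J\ge S_J$. At three corners,
$$\bar S_J(0,0)=0,\qquad\bar S_J(1,0)=\tfrac23\beta_j,\qquad\bar S_J(0,1)\le c_J\omega_J=\frac{\beta_j}{J+2}.\tag{8}$$
At $(1,1)$ the variable $X$ is symmetric, $\mathbb EX^{2i}=c_i$, and $S_0=\frac\pi2-1$.

**The case $J=2$.** Here (5) reads $7S_2\le\frac12+\frac{p-q}{12}$. Since $S_2=\bar S_2$ is convex, it suffices to check the corners. Three of them follow from (8). At $(1,1)$ the inequality is $\pi\le22/7$.

**The fourth corner for $J\ge3$.** We claim that
$$\bar S_J(1,1)\le\tfrac45S_J(1,0)=\tfrac8{15}\beta_j .\tag{9}$$

- For odd $J$, only $X>0$ contributes. There the density $1/(\pi\sqrt{1-x^2})$ is at most $1/\sqrt2$ times that of $Z$.
- For $J=4$, the claim is $\frac\pi2-\frac32-\frac1{24}\le\frac7{240}$, that is, $\pi\le377/120$.
- For $J=6$, the left side is then at most $\frac7{240}-\frac1{80}=\frac1{60}$, and the right side is $\frac{11}{640}$.
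- For even $J\ge8$, we compare terms. Since $\sqrt n\,c_n$ increases, $c_i\le\sqrt2\,c_{2i}$. For $i\ge4$ we have $\sqrt2\le\frac45\cdot\frac{8i+7}{4i+6}$, so
$$c_i\omega_{2i}\le\frac45\cdot\frac{8i+7}{4i+6}\,c_{2i}\omega_{2i}=\frac45\big(c_{2i}\omega_{2i}+c_{2i+1}\omega_{2i+1}\big).$$
Summing over $i\ge J/2$ gives (9).

**Conclusion for $J\ge3$.** On each half of the square we find an affine function $\ell\le S_0$. By convexity, it is then enough to check $\bar S_J\le\beta_j\ell$ at three vertices.

Suppose $p\ge q$. The integrand in (7) is log-convex in $(p,q)$, so it lies above its tangent plane at $(1,0)$. Integration gives $S_0\ge\frac23p-\frac2{15}q$. The values at $(0,0),(1,0),(1,1)$ are $0,\frac23,\frac8{15}$, and (8) and (9) apply.

Suppose $p\le q$. The variable $X$ is symmetric about its mean $\mu=\frac{p-q}2\in[-\frac12,0]$, with variance $\frac{(p+q)^2}8\le\frac12$. Hence $\mathbb EX^2\ge\frac{p+q-1}2$ and $\mathbb EX^3\ge2\mu$. Since $\chi_4\ge0$,
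$$S_0\ge\frac12+\frac\mu6+\frac{\mathbb EX^2}{12}+\frac{\mathbb EX^3}{20}\ge\frac12+\frac{p+q-1}{24}+\frac{p-q}6 .$$
The values at $(0,0),(0,1),(1,1)$ are $\frac{11}{24},\frac13,\frac{13}{24}$, and again (8) and (9) apply. ∎

### A.2 Proofs of Theorem 1 and Example 1

Write $h=h_\theta$, $V=V_\theta$ and $r=\mathbb E[y\mid x]-h$, so that $\|r\|^2=\mathcal E(h)$. We have $\nabla_a\mathcal L\cdot a=-2\langle r,h\rangle$. Together with (3), this gives
$$\mathcal A_j=2\langle r,P_{\le j}f-h\rangle=\mathcal L(h)-\mathcal L(f)+\|f-h\|^2-2\langle r,P_{>j}f\rangle .\tag{10}$$
Since $h=P_0h$, Lemma 1 gives $\|P_{>j}f\|^2\le\beta_j\|f-h\|^2$. Therefore
$$2\langle r,P_{>j}f\rangle\le\beta_j\|r\|^2+\beta_j^{-1}\|P_{>j}f\|^2\le\beta_j\mathcal E(h)+\|f-h\|^2 .$$
Substituting into (10) proves (2).

In Example 1, identity (3) gives $P_lf=(1+(-1)^lR^{1-l})P_l\varphi_{u+\eta e_2}$. So $P_1f=0$, and the factors with $l\ge2$ tend to one uniformly as $R\to\infty$. Pairing $\varphi_{u+\eta e_2}$ with itself gives $p=1$ and $q=\eta^2/(2-\eta^2)$. By (6) and continuity, $\tilde\beta\to\beta_j$.

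The residual $\psi$ satisfies $P_{\le j}\psi=0$, so $\mathcal A_j=0$ by (10). With $A=\|f-P_0f\|^2$, we have $\|\psi\|^2=A/\tilde\beta$ and
$$\mathcal L(f)=(1-\tilde\beta)A+(\tilde\beta^{-1}-1)^2\tilde\beta A=(1-\tilde\beta)\|\psi\|^2 .$$
Thus (2) forces $\beta\ge\alpha\tilde\beta$, which proves sharpness. ∎

## B Proofs for Section 4

### B.1 Reduction to a local search

Fix $j\ge2$. Constants and degrees of polynomials may depend on $j$. Put $\varepsilon_1=\varepsilon/(32B(j+1))$ and $\zeta=c(\varepsilon/B)^2$, with $c$ a small absolute constant.

We have $\|\varphi_v-\varphi_{(1-\zeta)v}\|\le3\sqrt\zeta$ and $\sigma^2_{\rm int}\le1$. So we can fix $f\in\mathcal C_B$ with all $|v_k|\le1-\zeta$ and $\mathcal E(f)\le\sigma^2_{\rm int}+\varepsilon/8$.

**Lemma 2.** *Suppose $\mathcal E(h)\le2$ and $\sum_i|a_i|\le m$. There are $\Lambda=\operatorname{poly}(1/\zeta)\ge1$ and $\Lambda'=\operatorname{poly}(\Lambda,m)$ such that, for $|w|\le1-\zeta/2$, $1\le l\le j+1$, batch size $n$ and every tensor $A$,*
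$$\|\nabla^l\Phi(w)\|_F\le\Lambda,\qquad\mathbb E\big\langle\nabla^l\hat\Phi(w)-\nabla^l\Phi(w),A\big\rangle^2\le\frac{\Lambda'}n\|A\|_F^2 .$$

*Proof.* Let $F_i$ be the $i$-th derivative of $z\mapsto\mathbb E(z+\sqrt{1-|w|^2}\,\xi)_+$, evaluated at $w\cdot x$. For $i\ge1$ we have $|F_i|\le C_i\zeta^{(1-i)/2}$. The heat equation gives $\nabla_wF_i=F_{i+1}x-F_{i+2}w$. Iterating this rule,
$$\nabla^l\varphi_w=\sum_{i=0}^l(-1)^i\binom liF_{l+i}\operatorname{Sym}\big(\mathrm{He}_{l-i}(x)\otimes w^{\otimes i}\big),$$
where $\mathrm{He}$ denotes the Hermite tensors. The coefficients can be read off from the functions $s^i\exp(s\,w\cdot x-s^2|w|^2/2)$, which obey the same rule.

Gaussian hypercontractivity bounds the $L^4$ norm of a polynomial of degree at most $l$ by $3^{l/2}$ times its $L^2$ norm. Hence $\|\langle\nabla^l\varphi_w,A\rangle\|_{L^4}\le\operatorname{poly}(1/\zeta)\|A\|_F$. Both claims follow by Cauchy–Schwarz, using $\|r\|\le\sqrt2$ and $\|y-h\|_{L^4}\le1+2m$. ∎

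Call an anchor $u$ *good* if $|\nabla^l\Phi(u)[e^{\otimes l}]|\ge\varepsilon_1$ for some $0\le l\le j$ and some unit vector $e$. Sections B.2 and B.3 prove the following property of the two searches.

> **(S)** There is $\delta=1/\operatorname{poly}(B/\varepsilon)\le\varepsilon_1$, independent of $m$, with the following property. From a good anchor, with probability at least $0.4$, either the anchor or a returned point has $|\Phi|\ge\delta$. Batch size $d^{j/2}\operatorname{poly}(B/\varepsilon,m,\log d)$ and $\operatorname{poly}(B/\varepsilon,\log d)$ batches suffice.

*Proof of Theorems 2 and 3, given (S).* Take $m=\lceil100/\delta^2\rceil$ and $N=\lceil3(2\Lambda/\varepsilon_1)^m\rceil$.

Each round has $e^{\operatorname{poly}(B/\varepsilon)}$ candidates, whose losses are subexponential with polynomial parameters. By Bernstein's inequality, validation batches of size $\operatorname{poly}(B/\varepsilon)$ estimate all these losses to within $\delta^2/(8m)$, with probability $0.99$. On this event, selection errors add at most $\delta^2/4$ to the loss over the whole run. In particular, $\mathcal E(h)\le2$ and $\|h\|\le3$ throughout.

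Call $h$ *bad* if $\mathcal E(h)>\sigma^2_{\rm int}/(1-\beta_j)+\varepsilon/2$. For bad $h$, Theorem 1 gives
$$\mathcal A_j\ge(1-\beta_j)\mathcal E(h)-\mathcal E(f)\ge\varepsilon/4 .$$
There are two cases.

- If $\nabla_a\mathcal L\cdot a\ge\varepsilon/8$, the candidate $(1-\delta)h$ lowers the loss by at least $\delta\varepsilon/8-9\delta^2\ge\delta^2$.
- Otherwise $|\nabla^l\Phi(u_k)[e^{\otimes l}]|\ge2\varepsilon_1$ for some $k$, some $l\le j$ and some unit $e$. By Lemma 2, every anchor within $\varepsilon_1/\Lambda$ of $u_k$ is good. A random anchor lands there with probability at least $(\varepsilon_1/2\Lambda)^m$, so some anchor is good with probability at least $0.95$. Apply (S) to the first such anchor. If $|\Phi(w)|\ge\delta$, one of $h\pm\delta\varphi_w$ lowers the loss by at least $\delta^2$.

Thus, conditionally on the past, a round that starts from a bad network offers a decrease of $\delta^2$ with probability at least $1/3$. Since $\mathcal E(0)\le1$, at most $2/\delta^2$ rounds can offer such a decrease. By a binomial tail bound, the probability that all $m$ rounds start from bad networks while validation succeeds is below $0.01$.

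Once a network that is not bad is reached, the loss rises by at most $\delta^2/4\le\varepsilon/2$. This proves the error bound. The resource bounds follow by counting batches and searches. ∎

### B.2 The SGD search

Here $j=2$. Set
$$\Gamma=\frac{\varepsilon_1^3}{8\Lambda^2},\quad\lambda=\frac\Gamma{12},\quad\rho=\min\Big\{\frac\zeta4,\frac\Gamma{12\Lambda}\Big\},\quad\gamma=\frac\zeta{16\Lambda},\quad\delta=\frac{\lambda\rho^2}8 .$$
Start at $w_0=u+\frac\delta{10\Lambda}\xi$ with $\xi\sim N(0,I/d)$, and take $T=\operatorname{poly}(B/\varepsilon)\log(2d)$ sufficiently large.

If the anchor is good with $l=0$, then (S) is immediate. Otherwise, consider the run whose sign makes the relevant derivative positive, and write that sign as $+$.

**Leaving the ball yields a neuron.** Let $G(w)=\Phi(w)-\frac\lambda2|w-u|^2$. On $|w|\le1-\zeta/2$, it is $2\Lambda$-Lipschitz and $2\Lambda$-smooth. The gradient errors $\epsilon_t$ before stopping have second moment at most $\Lambda'd/n$. So, with probability at least $0.95$,
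$$|\xi|\le5\qquad\text{and}\qquad\sum_t|\epsilon_t|^2\le\delta .\tag{11}$$
On this event all steps have length at most $\zeta/4$, and the iterates stay in $|w|\le1-\zeta/2$. Moreover, $G(w_0)\ge G(u)-\delta$ and
$$G(w_{t+1})\ge G(w_t)+\tfrac\gamma2|\nabla G(w_t)|^2-\tfrac\gamma2|\epsilon_t|^2 .\tag{12}$$
If the run reaches $|w-u|\ge\rho$, then
$$\Phi(w)\ge\Phi(u)+\lambda\rho^2/2-2\delta=\Phi(u)+2\delta .$$
So one of $|\Phi(u)|$ and $|\Phi(w)|$ is at least $\delta$. It remains to show that the run leaves the ball.

**The case $l=1$.** Inside the ball, $|\nabla G|\ge\varepsilon_1/2$. Since $|\Phi|\le1$, inequality (12) forces an exit within $T$ steps on the event (11).

**The case $l=2$.** The matrix $H=\nabla^2\Phi(u)$ has a unit eigenvector $e$ with eigenvalue at least $\varepsilon_1$. By Lemma 2, at most $4\Lambda^2/\varepsilon_1^2$ eigenvalues exceed $\varepsilon_1/2$. So some interval $(\mu,\mu+\Gamma)\subset(\varepsilon_1/2,\varepsilon_1)$ contains no eigenvalue. Let $\Pi$ project onto the eigenspaces above this interval.

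Couple two runs that share the mini-batches and the part of $\xi$ orthogonal to $e$, with independent values of $\xi\cdot e$. Their difference $\Delta_t$ starts parallel to $e$, and $|\Delta_0|\ge\delta/(100\Lambda\sqrt d)$ with probability at least $0.94$. While both runs are inside the ball,
$$\Delta_{t+1}=(I+\gamma H)\Delta_t+\gamma\eta_t .$$
The term $\eta_t$ has three parts:

- weight decay, of size $\lambda|\Delta_t|$;
- variation of the Hessian, of size at most $\Lambda\rho|\Delta_t|$;
- sampling error, of conditional second moment at most $\Lambda'd|\Delta_t|^2/n$.

Hence $|\eta_t|\le\Gamma|\Delta_t|/4$ at all these steps, with probability $0.99$.

Put $p_t=|\Pi\Delta_t|$ and $q_t=|(I-\Pi)\Delta_t|$. If $q_t\le p_t$, then $|\eta_t|\le\Gamma p_t/2$. Since $I+\gamma H\succeq0$,
$$p_{t+1}\ge\big(1+\gamma\mu+\gamma\Gamma/2\big)p_t\ge q_{t+1}.$$
As $q_0=0$, the sequence $p_t$ grows by a factor of at least $1+\gamma\varepsilon_1/2$ per step. One of the two runs must therefore exit within $T$ steps.

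The runs have the same law, so each exits with probability at least $0.45$. Intersecting with (11) proves (S). ∎

### B.3 The search of order $j$

Set
$$\mu_0=\Big(\frac{\varepsilon_1}{2j}\Big)^2,\quad k=\Big\lceil\frac{16\Lambda^2}{\mu_0}\Big\rceil+1,\quad\rho=\min\Big\{\frac\zeta4,\frac{\varepsilon_1}{4\Lambda}\Big\},\quad\delta=\frac{\varepsilon_1}8\Big(\frac\rho{2j}\Big)^j .$$
For each $1\le l\le j$, view $D=\nabla^l\Phi(u)$ as a $d\times d^{l-1}$ matrix. Start with $W=\{0\}$ and repeat the following $k$ times, or until $W=\mathbb R^d$.

1. Let $Q$ project onto $W^\perp$, and draw a uniform unit vector $z_0\in W^\perp$.
2. For $T=C\log(2kd)$ steps, let $z_{t+1}$ be the normalization of $Q\hat D\hat D'^\top z_t$. Here $\hat D$ and $\hat D'$ are independent fresh estimates of $D$.
3. Add $z_T$ to $W$.

Return a $(\delta/\Lambda)$-net of the ball of radius $\rho$ about $u$ in $u+W$. The net has $e^{\operatorname{poly}(B/\varepsilon)}$ points.

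**One power iteration.** Let $M=QDD^\top Q$ have top eigenpair $(\mu,e)$, and suppose $\mu\ge\mu_0$. Write $E=\hat D-D$ and $E'=\hat D'-D$. The error in one step is
$$\epsilon_t=Q\big(ED^\top+DE'^\top+EE'^\top\big)z_t .$$
By Lemma 2 and independence, its component along any fixed unit vector has conditional second moment at most $\operatorname{poly}(\Lambda')(n^{-1}+d^{l-1}n^{-2})$. For $n=d^{j/2}n_0$, this is at most $\operatorname{poly}(\Lambda')/(dn_0)$.

Put $a_t=|e\cdot z_t|$ and $\eta=1/(40T)$. For a sufficiently large polynomial $n_0$, the following hold for all $t<T$, except with probability $1/(50k)$:
$$a_0\ge\frac1{100k\sqrt d},\qquad|\epsilon_t|\le\eta\mu,\qquad|e\cdot\epsilon_t|\le\eta\mu a_0 .$$
Then $a_{t+1}\ge\mu(a_t-\eta a_0)/(|Mz_t|+\eta\mu)$. By induction, $a_t\ge(1-3\eta)^ta_0\ge a_0/2$. Moreover, $a_{t+1}\ge\frac32a_t$ whenever $|Mz_t|\le\mu/2$. Since $a_t\le1$, some $t<T$ has $|Mz_t|>\mu/2$.

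An exact power step never decreases $|Mz|$. While $|Mz_t|\ge\mu/4$, the error moves the normalized iterate by at most $8\eta$, which costs at most $8\eta\mu$. Hence $|Mz_T|\ge\mu/4$, and
$$z_T^\top Mz_T\ge|Mz_T|^2/\mu\ge\mu_0/16 .$$

**The final subspace.** The vectors added to $W$ are orthonormal, and $\operatorname{tr}DD^\top\le\Lambda^2$. So, with probability at least $0.98$, the final projection satisfies $\|QDD^\top Q\|_{\rm op}<\mu_0$.

Suppose the anchor is good with order $l\ge1$ and direction $e$. Replace the $l$ copies of $e$ in $D[e^{\otimes l}]$ by their projections onto $W$, one at a time. By symmetry of $D$, the total change is at most $l\sqrt{\mu_0}\le\varepsilon_1/2$. Thus some unit $e'\in W$ has $|D[e'^{\otimes l}]|\ge\varepsilon_1/2$.

On $[0,\rho]$, the $l$-th derivative of $s\mapsto\Phi(u+se')$ then has constant sign and size at least $\varepsilon_1/4$. The $l$-th finite difference with step $\rho/l$ therefore has size at least $(\rho/l)^l\varepsilon_1/4$. So $|\Phi|\ge2\delta$ somewhere on this segment, and $|\Phi|\ge\delta$ at a point of the net. This proves (S). ∎

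## C Proof of Theorem 4

**The hard instance.** Example 1 provides a function $g_0(x_1)$, a function $\psi(x_1,x_2)$ with no Hermite component of degree at most $j$ in $x_2$, and a network $f$ with nonnegative output weights, such that
$$(1+\kappa)\|g_0+\psi-f\|^2<\|\psi\|^2 .\tag{13}$$
The inequality is strict and homogeneous, so it survives three modifications.

1. *ReLU neurons.* Replace each $\varphi_w$ in $f$ by the average of the ReLUs with weights $w+\sqrt{1-|w|^2}\,e_{2+i}$, for $i\le N_0$. The $L^2$ error per neuron is at most $N_0^{-1/2}$.
2. *Boundedness.* Truncate $g_0$. Approximate $\psi$ by a finite sum of products $a(x_1)b(x_2)$ of bounded functions, with each $b$ orthogonal to the polynomials of degree at most $j$. This is possible because a dense subspace is dense in every closed subspace of finite codimension.
3. *Scaling.* Multiply all three functions by a small constant, so that $|g_0|,|\psi|\le\frac12$ and $f\in\mathcal C_1$.

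Let $2\varepsilon$ be the resulting gap in (13). It does not depend on $d$.

For a unit vector $v\perp e_1$, put $\psi_v(x)=\psi(x_1,v\cdot x)$. Let $\mathcal D_v$ have labels in $\{\pm1\}$ with conditional mean $g_0+\psi_v$, and let $\mathcal D_0$ have conditional mean $g_0$. Rotating $f$ shows that under each $\mathcal D_v$,
$$(1+\kappa)\sigma^2_{\rm int}\le\|\psi\|^2-2\varepsilon .$$
Mehler's formula gives $|\langle\psi_v,\psi_{v'}\rangle|\le|v\cdot v'|^{j+1}$.

**Each query detects few directions.** Let $\tau=d^{-(j+1)/4+c}$. Concentration on the sphere provides a set of $e^{d^{c''}}$ unit vectors in $e_1^\perp$, for some $c''>0$, with pairwise inner products at most $d^{-1/2+c/(j+1)}$ in absolute value. For large $d$, distinct members satisfy $|\langle\psi_v,\psi_{v'}\rangle|\le\tau^2/2$.

Let $\|q_1\|\le1$, and suppose that $N_1$ members have $|\langle q_1,\psi_v\rangle|>\tau$. Summing with the appropriate signs and applying Cauchy–Schwarz gives $N_1^2\tau^2\le N_1+N_1^2\tau^2/2$. Hence $N_1\le2/\tau^2$.

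Every query has the form $q_0(x)+yq_1(x)$ with $|q_1|\le1$. Its means under $\mathcal D_v$ and $\mathcal D_0$ differ by $\langle q_1,\psi_v\rangle$.

**Conclusion.** Take $c'<c''$. Fix the algorithm's random seed, answer every query according to $\mathcal D_0$, and let $h$ be the output. For all but an $o(1)$ fraction of the directions $v$, these answers are valid for $\mathcal D_v$, and also $|\langle h-g_0,\psi_v\rangle|\le\tau\|h-g_0\|$. For such $v$ and large $d$,
$$\mathcal E(h)=\|h-g_0-\psi_v\|^2\ge\|\psi\|^2-\tau^2>(1+\kappa)\sigma^2_{\rm int}+\varepsilon .$$
Averaging over the seed gives one direction on which this happens with probability $1-o(1)$. Since $\mathcal L(h)-\mathcal L^*=\mathcal E(h)-\sigma^2_{\rm int}$, the theorem follows. ∎

**Remark 3 (low-degree tests).** The same instance is hard for low-degree tests on $n\le d^{(j+1)/2-c}$ actual samples. The likelihood ratio of one sample against $\mathcal D_0$ is $1+\ell_v$, where $\ell_v=y\psi_v/(1+yg_0)$. As above,
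$$|\mathbb E_{\mathcal D_0}\ell_v\ell_{v'}|=\Big|\mathbb E\frac{\psi_v\psi_{v'}}{1-g_0^2}\Big|\le|v\cdot v'|^{j+1}.$$
Take $v$ uniform on the sphere of $e_1^\perp$. Project the averaged likelihood ratio of $n$ samples onto sums of functions of at most $k_0=d^{c/(j+1)}$ samples. The squared norm of this projection is at most
$$1+\sum_{1\le k\le k_0}n^k\Big(\frac{k(j+1)}{d-1}\Big)^{k(j+1)/2}=1+o(1).$$
So every polynomial of degree at most $k_0$ has means under the two laws that differ by $o(1)$ times its standard deviation under $\mathcal D_0$.
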